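# A Short Proof of a Corrected No-Regret Guarantee for Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process asks for a policy that performs well under every transition kernel in an uncertainty set. The main theorem of Guha (2024) asserts that Follow the Perturbed Leader, played against Best-Response, solves this problem at rate $T^{-1/2}$ for every convex uncertainty set. We show that the theorem is false as published, even with exact optimization. We then prove its bound, including the leading constant, after two changes to the algorithm: the environment responds to the distribution of the policy, and the gradient oracle is initialized from a net. Omitting either change makes the bound false. The core of the proof is a single two-point inequality, which replaces the usual stability analysis of nonconvex Follow the Perturbed Leader.

## 1 Introduction

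A policy trained in one environment can do poorly when the dynamics change. Robust Markov decision processes (MDPs) account for this by scoring a policy against the worst kernel in an uncertainty set. Dynamic programming applies when that set is rectangular, meaning that it is a product over states. General sets call for other methods.

Guha (2024) treats them through a repeated game. A policy player runs Follow the Perturbed Leader (FTPL), an environment player runs Best-Response, and both optimize by Projected Gradient Descent (PGD). The main theorem, in Section 5.4 of that paper, bounds the robust suboptimality by $O(T^{-1/2})$ plus two oracle errors. Its proof uses several gradient-dominance lemmas and imports the nonconvex regret bound of Suggala & Netrapalli (2020).

That theorem cannot be proved verbatim, because it is false. The FTPL regret bound does not apply to an opponent who sees the current random choice. In addition, convexity of the uncertainty set does not imply gradient-dominance. We repair both points and prove the resulting theorem from first principles.

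**Contributions.**

1. We give a short proof of the nonconvex FTPL regret bound (Lemma 4.1). It handles adaptive opponents and approximate oracles directly, and needs no be-the-leader, monotonicity or stability lemma.
2. We obtain the published bound for the corrected algorithm, with no added assumption on the MDP (Theorem 5.2). A variant that works only with sampled policies has the same rate in $T$ (Theorem 5.3).
3. We give two small MDPs showing that neither correction can be dropped (Propositions 6.1 and 6.2).

## 2 Related Works

**Robust MDPs.** The rectangular theory goes back to Iyengar (2005) and Nilim & El Ghaoui (2005). For non-rectangular polytopes, Wiesemann et al. (2013) showed that even evaluating a fixed policy is strongly NP-hard. Li et al. (2023) bound the error of a gradient method by a measure of non-rectangularity. Kitamura et al. (2026) refute subgradient dominance of the robust objective as a function of the policy. Our second example is in the same spirit, but concerns the environment's objective.

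**No-Regret Learning.** Solving a game by playing a learner against a best response to its mixed strategy is classical (Freund & Schapire, 1999). Chen et al. (2017) use this scheme in nonconvex robust optimization. Pokutta & Xu (2021) showed by a bilinear example that it can fail when the response is to a *sample* of FTPL. Our first example exhibits the same mechanism in an MDP, and our first correction is the classical scheme.

Kalai & Vempala (2005) analyzed FTPL for linear losses. Agarwal et al. (2019) treated nonconvex losses, and Suggala & Netrapalli (2020) obtained the rate $T^{-1/2}$. Charikar et al. (2026) give a curvature-adaptive version. We borrow three ideas:

- the shift argument for exponential noise, from Kalai and Vempala;
- coordinate shifts of order $dL$, from Suggala and Netrapalli;
- the optimal perturbed value as a potential, from the linear theory of Abernethy et al. (2014).

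The online revision of Hazan's textbook also uses this potential for nonconvex losses, and is the closest argument to ours. Section 5.3 compares the proofs.

## 3 Preliminaries

### 3.1 Notation

The state set $\mathcal S$ and action set $\mathcal A$ are finite. We take $|\mathcal A|\ge2$, since otherwise there is only one policy. The reward is $R:\mathcal S\to\mathbb R$, the discount is $\gamma\in(0,1)$, and the initial distribution is $\mu$.

Under direct parameterization, the policies form $\mathcal T=\Delta(\mathcal A)^{\mathcal S}\subset[0,1]^{d_\pi}$, where $d_\pi=|\mathcal S||\mathcal A|$. Its Euclidean diameter is $D_\pi=\sqrt{2|\mathcal S|}\ge1$. The uncertainty set is a nonempty compact set of kernels $\mathcal W\subset[0,1]^{d_W}$, where $d_W=|\mathcal S|^2|\mathcal A|$. The objective is
$$g(\pi,W)=V_W^\pi(\mu)=\mu^\top(I-\gamma M)^{-1}R,\qquad M(s,s')=\sum_a\pi(a\mid s)\,W(s'\mid s,a).$$
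It is rational and has no pole on $\mathcal T\times\mathcal W$, so it is smooth.

Let $L_\pi,L_W>0$ be any $\ell_1$-Lipschitz constants of $g$ in its two arguments. The identity $V-V'=\gamma(I-\gamma M)^{-1}(M-M')V'$ shows that $g$ is $\gamma\|R\|_\infty/(1-\gamma)^2$-Lipschitz in each. We write $\mathrm{Exp}(\eta)^d$ for the law of $d$ independent exponential variables of mean $1/\eta$.

An *oracle* is a deterministic measurable procedure that returns a feasible point of an optimization problem. Its *error* is the suboptimality of that point. It has *accuracy* $\alpha$ if each call has expected error at most $\alpha$.

### 3.2 Robust Policies

The goal is to compete with $\min_W g(\bar\pi,W)$ for every $\bar\pi\in\mathcal T$. For FTPL with $\eta=1/(L_\pi\sqrt{Td_\pi})$ against Best-Response, and for convex $\mathcal W$, Guha (2024) claims
$$\min_W g(\bar\pi,W)-\mathbb E\Big[\min_W\frac1T\sum_{t=1}^T g(\pi_t,W)\Big]\le\frac{2d_\pi^{3/2}D_\pi L_\pi}{\sqrt T}+c_\pi+c_W.\tag{1}$$
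The PGD terms $c_\pi$ and $c_W$ are recalled in Section 5.1. The printed statement omits the factor $1/T$, although its proof uses average regrets. Our counterexamples refute both versions.

The output in (1) is a mixture of policies. For a distribution $P$ on $\mathcal T$, write $g(P,W)=\mathbb E_{\pi\sim P}\,g(\pi,W)$. This is the value of drawing a policy from $P$ once and then following it.

## 4 No Regret Dynamics

### 4.1 The Framework

> **Algorithm 1.** Set $\eta=1/(L_\pi\sqrt{Td_\pi})$. For $t=1,\dots,T$:
>
> 1. **FTPL.** Draw a fresh $\sigma_t\sim\mathrm{Exp}(\eta)^{d_\pi}$. The policy oracle returns $\pi_t$, an approximate maximizer of $\sum_{k<t}g(\pi,W_k)+\langle\sigma_t,\pi\rangle$. Let $P_t$ be the law of $\pi_t$.
> 2. **Best-Response.** The environment oracle returns $W_t$, an approximate minimizer of $g(P_t,W)$.

The *published dynamics* have $g(\pi_t,W)$ in place of $g(P_t,W)$ in step 2, so there $W_t$ depends on $\sigma_t$. In Algorithm 1, induction shows that every $P_t$ and $W_t$ is deterministic.

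### 4.2 The Online Learning Tool

We need one fact about online learning.

**Lemma 4.1.** *Let $\mathcal X\subset[0,1]^d$ be nonempty and compact. Let $f_1,\dots,f_T:\mathcal X\to\mathbb R$ be uniformly bounded, possibly random, and $L$-Lipschitz in $\ell_1$. Suppose each $\sigma_t\sim\mathrm{Exp}(\eta)^d$ is independent of $(f_1,\dots,f_t)$, and $x_t$ maximizes $\sum_{k<t}f_k(x)+\langle\sigma_t,x\rangle$ with expected error at most $\alpha$. Then*
$$\frac1T\,\mathbb E\Big[\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)\Big]\le\frac d{\eta T}+\eta d^2L^2+\alpha .$$
*For $\eta=1/(L\sqrt{Td})$, the right side is $2d^{3/2}L/\sqrt T+\alpha$.*

The proof, in Appendix A.1, bounds the regret of a round by second differences of the optimal perturbed value. These have small mean because a shift barely changes the noise.

## 5 Constructing the Optimization Oracle

### 5.1 Projected Gradient Descent

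Let $\mathcal X$ be convex and compact with Euclidean diameter $D>0$, and let $f$ have an $\ell$-Lipschitz gradient. (If $D=0$ there is nothing to optimize.) PGD takes $T_{\mathcal O}$ steps
$$x_{k+1}=\operatorname{Proj}_{\mathcal X}\big(x_k-\beta\nabla f(x_k)\big),\qquad 0<\beta\le\min\{1/\ell,\ 1/\sup\|\nabla f\|_2\}.$$
The error terms in (1) have the form
$$c=\sqrt{\frac{2D^2\mathcal K^2\,\big(f(x_0)-\min f\big)}{\beta T_{\mathcal O}}}.\tag{2}$$
Here $\mathcal K$ is a distribution-mismatch coefficient. We use only that $1\le\mathcal K\le1/((1-\gamma)\min_s\mu(s))$. Since (2) varies between calls, we let $c_\pi$ and $c_W$ be its largest expected value over the calls of each player.

The published algorithm leaves $x_0$ free. Our second correction specifies it.

**Lemma 5.1.** *Let $N\subset\mathcal X$ be a finite Euclidean $(2D^2/T_{\mathcal O})$-net, and let $x_0$ minimize $f$ over $N$. Then PGD has error at most $c$, for every $\mathcal K\ge1$.*

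The global search is done by the net, whose size is exponential in the dimension. By the hardness result of Wiesemann et al. (2013), a polynomial-time oracle for all convex $\mathcal W$ cannot be expected.

### 5.2 Overall Convergence Rates

**Theorem 5.2 (corrected main theorem).** *With oracles of accuracies $\alpha_\pi$ and $\alpha_W$, Algorithm 1 satisfies, for every $\bar\pi\in\mathcal T$,*
$$\min_W g(\bar\pi,W)-\min_W\frac1T\sum_{t=1}^Tg(P_t,W)\le\frac{2d_\pi^{3/2}L_\pi}{\sqrt T}+\alpha_\pi+\alpha_W.$$
*In particular, if $\mathcal W$ is convex and both players use the oracle of Lemma 5.1, the left side is at most*
$$\frac{2d_\pi^{3/2}D_\pi L_\pi}{\sqrt T}+c_\pi+c_W.$$

The second statement is (1) with the randomized policy $P_t$ as the play of round $t$. The first also removes the factor $D_\pi$ and needs no convexity.

In Theorem 5.2 the worst kernel is chosen without seeing the draws from $P_t$. We can instead keep the left side of (1) exactly, with the minimum inside the expectation, by letting the environment run FTPL too.

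**Theorem 5.3 (sampled policies).** *Replace step 2 of Algorithm 1 as follows. Draw a fresh $\sigma'_t\sim\mathrm{Exp}(\eta')^{d_W}$ with $\eta'=1/(L_W\sqrt{Td_W})$, and let $W_t$ approximately minimize $\sum_{k<t}g(\pi_k,W)-\langle\sigma_t',W\rangle$. With oracles of accuracies $\alpha_\pi$ and $\alpha_W$, every $\bar\pi\in\mathcal T$ satisfies*
$$\min_W g(\bar\pi,W)-\mathbb E\Big[\min_W\frac1T\sum_{t=1}^Tg(\pi_t,W)\Big]\le\frac{2d_\pi^{3/2}L_\pi+2d_W^{3/2}L_W}{\sqrt T}+\alpha_\pi+\alpha_W.$$

Pairing two FTPL players in a nonconvex game was suggested by Suggala & Netrapalli (2020).

### 5.3 Comparison to Existing Proofs

The published argument relies on the regret theorem of Suggala & Netrapalli (2020). Their proof first reduces to an oblivious opponent. A be-the-leader induction then reduces regret to the stability term $\mathbb E\|x_t-x_{t+1}\|_1$. They bound this term with two monotonicity lemmas, a case split for each coordinate, and a self-bounding inequality. Its leading coefficient is $125$, so that route gives the constant in (1) only up to a factor.

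Hazan's textbook treats Gaussian noise and costs fixed in advance. It keeps the be-the-leader lemma, and compares the effect of one more cost with that of increasing the variance of the noise.

Our proof applies to the exponential noise in (1). It consists of inequality (3), one use of memorylessness, and a telescoping sum. The distance between consecutive leaders cancels, so it never has to be estimated.

## 6 Counterexamples

In both examples $\mathcal W$ is convex and $\mu$ is uniform, so the mismatch coefficients are finite. Fix any Lipschitz constant $L_\pi$, and set
$$\mathrm{Gap}_T=\max_{\bar\pi}\min_Wg(\bar\pi,W)-\min_W\frac1T\sum_{t=1}^T\mathbb E\,g(\pi_t,W).$$
Since $\mathbb E\min\le\min\mathbb E$, the left side of (1) is at least $\mathrm{Gap}_T$ for the best $\bar\pi$.

**Proposition 6.1 (responding to the sample fails).** *There is a three-state MDP with a rectangular convex uncertainty set on which the published dynamics have $\mathrm{Gap}_T>1/10$ for all large $T$. This holds for all oracles of accuracy $1/100$, including exact ones.*

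**Proposition 6.2 (an arbitrary initial guess fails).** *There is a five-state MDP, with $\mathcal W$ a line segment, on which $g(\pi,\cdot)$ has a non-optimal stationary point for some $\pi$. Suppose the environment starts PGD there and the policy oracle has accuracy $1/100$. Then $\mathrm{Gap}_T>1/10$ for all large $T$ and all $T_{\mathcal O}$, under both Algorithm 1 and the published dynamics.*

Appendix B.3 checks that both examples contradict (1) when the oracles are PGD.

## 7 Discussion and Limitations

The $T^{-1/2}$ term in the guarantee needs only Lipschitz continuity of the value and independence of the current noise from the current environment. The structure of the MDP and the shape of $\mathcal W$ matter for the cost of the oracles.

**Limitations.** We prove a corrected theorem, since the published one is false. Theorem 5.2 keeps the right side of (1), but it evaluates randomized policies, and its best response requires an expectation over the noise. Theorem 5.3 keeps the left side and uses only finite sums, but has one more term of order $T^{-1/2}$. Neither theorem gives a polynomial running time. As in Guha (2024), the output is a mixture rather than a single stationary policy.

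## A Proofs for Convergence

### A.1 Proof of Lemma 4.1

Put $h=dL$, and for $\sigma\in\mathbb R^d$ define
$$\Phi_t(\sigma)=\max_{x\in\mathcal X}\Big\{\sum_{k\le t}f_k(x)+\langle\sigma,x\rangle\Big\}.$$

**One round.** Fix $t$, and write $\sigma=\sigma_t$, $x=x_t$ and $H=\sum_{k<t}f_k+\langle\sigma,\cdot\rangle$. Then $H(x)=\Phi_{t-1}(\sigma)-\varepsilon_t$, where $\varepsilon_t$ is the oracle error. Choose $y\in\mathcal X$ with $H(y)+f_t(y)=\Phi_t(\sigma)$. For each coordinate $i$,
$$\Phi_{t-1}(\sigma+he_i)+\Phi_{t-1}(\sigma-he_i)\ \ge\ H(x)+H(y)+h\,|x_i-y_i|.\tag{3}$$
To see this, test the first maximum at whichever of $x,y$ has the larger $i$th coordinate, and the second at the other point.

Average (3) over $i$. The last term becomes $L\|x-y\|_1\ge f_t(y)-f_t(x)$, so the right side is at least $\Phi_{t-1}(\sigma)-\varepsilon_t+\Phi_t(\sigma)-f_t(x)$. Subtracting $2\Phi_{t-1}(\sigma)$ gives
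$$\Phi_t(\sigma)-\Phi_{t-1}(\sigma)-f_t(x_t)\ \le\ \varepsilon_t+\frac1d\sum_{i=1}^d\big[u_i(\sigma+he_i)-u_i(\sigma)\big],\tag{4}$$
where $u_i(z)=\Phi_{t-1}(z)-\Phi_{t-1}(z-he_i)$.

**The noise.** Since $\mathcal X\subset[0,1]^d$, we have $0\le u_i\le h$. The function $u_i$ is independent of $\sigma$, so memorylessness gives
$$\mathbb E\,u_i(\sigma)\ \ge\ \mathbb E\big[u_i(\sigma)\,\mathbf 1\{\langle\sigma,e_i\rangle\ge h\}\big]=e^{-\eta h}\,\mathbb E\,u_i(\sigma+he_i).$$
Each bracket in (4) therefore has mean at most $(1-e^{-\eta h})h\le\eta h^2$.

**The sum.** Let $\xi\sim\mathrm{Exp}(\eta)^d$ be independent of everything else. Because $\sigma_t$ is independent of $(f_1,\dots,f_t)$, replacing it by $\xi$ does not change the mean of $\Phi_t(\sigma_t)-\Phi_{t-1}(\sigma_t)$. The expectations of (4) now telescope:
$$\mathbb E\Big[\Phi_T(\xi)-\Phi_0(\xi)-\sum_{t=1}^Tf_t(x_t)\Big]\le T(\alpha+\eta d^2L^2).$$
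Finally, $\Phi_T(\xi)\ge\max_x\sum_tf_t(x)$ and $\mathbb E\,\Phi_0(\xi)\le\mathbb E\|\xi\|_1=d/\eta$. ∎

### A.2 Proof of Lemma 5.1

Let $\delta=f(x_0)-\min f$. The function $f$ is $(1/\beta)$-Lipschitz, so the net gives $\delta\le2D^2/(\beta T_{\mathcal O})$. Multiplying by $\delta$ and using $\mathcal K\ge1$ yields $\delta\le c$.

It remains to note that PGD never increases $f$. The projection inequality and smoothness give
$$f(x_{k+1})\le f(x_k)-(1/\beta-\ell/2)\,\|x_{k+1}-x_k\|_2^2\le f(x_k).\qquad∎$$

### A.3 Proof of Theorem 5.2

The functions $f_t=g(\cdot,W_t)$ are deterministic, so Lemma 4.1 applies and gives
$$\min_Wg(\bar\pi,W)\le\frac1T\sum_tg(\bar\pi,W_t)\le\frac1T\sum_tg(P_t,W_t)+\frac{2d_\pi^{3/2}L_\pi}{\sqrt T}+\alpha_\pi.$$
Best-Response gives $g(P_t,W_t)\le g(P_t,W)+\alpha_W$ for every $W\in\mathcal W$. This proves the first statement.

Both players' objectives are smooth. For convex $\mathcal W$, Lemma 5.1 therefore supplies accuracies $c_\pi$ and $c_W$. The second statement follows since $D_\pi\ge1$. ∎

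### A.4 Proof of Theorem 5.3

Here $\sigma_t$ is independent of $(W_1,\dots,W_t)$, and $\sigma_t'$ is independent of $(\pi_1,\dots,\pi_t)$. Apply Lemma 4.1 to $g(\cdot,W_t)$ on $\mathcal T$ and to $-g(\pi_t,\cdot)$ on $\mathcal W$, and add the two bounds. The terms $g(\pi_t,W_t)$ cancel. To finish, use $\max_\pi\frac1T\sum_tg(\pi,W_t)\ge\min_Wg(\bar\pi,W)$. ∎

## B Proofs for the Counterexamples

In both MDPs, $\gamma=1/2$, $\mu$ is uniform, the states $+$ and $-$ are absorbing, and only $+$ has nonzero reward. Let $\varepsilon_t$ and $\varepsilon_t'$ be the errors of the policy and environment oracles, and put $\alpha=1/100$. Recall that $\eta$ is a constant multiple of $T^{-1/2}$.

### B.1 Proof of Proposition 6.1

Take states $s_0,+,-$, three actions, and $R(+)=3$. From $s_0$, action $j$ leads to $+$ with probability $w_j$ and to $-$ otherwise. The vector $w$ ranges over the triangle with vertices
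$$a=(0,1,\tfrac13),\qquad b=(1,0,\tfrac13),\qquad z=(\tfrac16,\tfrac16,\tfrac12).$$
Only $s_0$ has uncertain transitions, so $\mathcal W$ is a product over states. With $p=\pi(\cdot\mid s_0)$,
$$g(\pi,w)=2+\langle p,w\rangle.$$
Action 3 guarantees $2+\frac13$. We show that the dynamics rarely use it.

Let $p_t$ and $w_t$ be the plays of round $t$. Let $\lambda_t$ be the barycentric weight of $z$ in $w_t$, and let $m_t=\min(p_{t,1},p_{t,2})$. The policy objective depends on $p$ only through $\langle p,q_t\rangle$, where $q_t=\sum_{k<t}w_k+\sigma_t(s_0,\cdot)$.

**The policy rarely mixes actions 1 and 2.** Moving mass from the worse of these actions to the better shows that $\varepsilon_t\ge m_t|q_{t,1}-q_{t,2}|$. The fresh noise has density at most $\eta$ in each coordinate, so
$$\Pr\big(|q_{t,1}-q_{t,2}|\le\eta^{-1/2}\big)\le2\sqrt\eta.$$
Since $m_t\le\frac12$, we get $\mathbb E\,m_t\le\sqrt\eta+\alpha\sqrt\eta\le2\sqrt\eta$.

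**The environment rarely uses $z$.** We have $\langle p,z-a\rangle=\frac16-p_2$ and $\langle p,z-b\rangle=\frac16-p_1$. Moving the weight of $z$ to the better of $a,b$ shows that $\varepsilon_t'\ge\lambda_t(\frac16-m_t)\ge\frac{\lambda_t}6-m_t$. Hence
$$\mathbb E\,\lambda_t\le\bar\lambda:=6\alpha+12\sqrt\eta.$$

**The policy rarely uses action 3.** We have $\frac12(w_{k,1}+w_{k,2})-w_{k,3}=\frac16-\frac{\lambda_k}2$. Splitting the mass of action 3 equally between the other two actions shows that
$$\varepsilon_t\ge p_{t,3}\,\frac{t-1}6-\frac12\sum_{k<t}\lambda_k-\sigma_t(s_0,3).$$
For $t\ge2$ this gives $\mathbb E\,p_{t,3}\le3\bar\lambda+6(\alpha+1/\eta)/(t-1)$. Averaging over $t$,
$$\frac1T\sum_t\mathbb E\,p_{t,3}\le18\alpha+o(1),$$
where the $o(1)$ term does not depend on the oracles.

Now evaluate at $z$, where $g(\pi_t,z)=2+\frac16+\frac13p_{t,3}$. We obtain $\mathrm{Gap}_T\ge\frac16-6\alpha-o(1)$, which exceeds $\frac1{10}$ for large $T$. ∎

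### B.2 Proof of Proposition 6.2

Take states $s_0,s_1,s_2,+,-$, two actions, $R(+)=5$, and a parameter $w\in[\frac13,1]$. The transitions are as follows.

| From | Action | Next state |
|---|---|---|
| $s_0$ | 1 | $s_1$ with probability $w$, otherwise $s_2$ |
| $s_0$ | 2 | $+$ with probability $1/9$, otherwise $-$ |
| $s_1$ | either | $+$ with probability $1-w$, otherwise $-$ |
| $s_2$ | either | $+$ with probability $w$, otherwise $-$ |

The kernel is affine in $w$, so $\mathcal W$ is a segment. With $p=\pi(1\mid s_0)$,
$$g(\pi,w)=3+p\,w(1-w)+\frac{1-p}9.$$
The same formula holds for a mixture of policies, with $p$ replaced by its mean.

At the left endpoint $w=\frac13$, the derivative in $w$ is $p/3\ge0$. This endpoint is thus stationary, and PGD started there never moves. For $p=1$ its value exceeds the minimum by $\frac29$, so gradient-dominance fails for every finite constant.

Under either dynamics, then, $w_t=\frac13$ for all $t$. Moving all mass at $s_0$ to action 1 shows that
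$$\varepsilon_t\ge(1-p_t)\frac{t-1}9-\sigma_t(s_0,2).$$
Hence $\mathbb E(1-p_t)\le9(\alpha+1/\eta)/(t-1)$ for $t\ge2$, and the average of $\mathbb E(1-p_t)$ tends to $0$. The average value at $w=1$ therefore tends to $3$, while action 2 guarantees $3+\frac19$. So $\mathrm{Gap}_T\ge\frac19-o(1)$. ∎

### B.3 The Examples Contradict (1)

Use the largest permitted step size. Both $1/\beta$ and $f(x_0)-\min f$ are then $O(T+\|\sigma_t\|_2)$. So for fixed $T$, the terms $c_\pi$ and $c_W$ tend to $0$ as $T_{\mathcal O}\to\infty$.

Both objectives in B.1, and the policy objective in B.2, are affine on their feasible sets. For such an objective with minimizer $x^*$, the projection inequality gives
$$2\beta\big(f(x_{k+1})-f(x^*)\big)\le\|x_k-x^*\|_2^2-\|x_{k+1}-x^*\|_2^2.$$
Summing over $k$ and using that $f(x_k)$ is nonincreasing, PGD has error at most $D^2/(2\beta T_{\mathcal O})$ from any initial guess. The accuracy hypotheses of both propositions therefore hold once $T_{\mathcal O}$ is large.

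Choose $T$ large, and then $T_{\mathcal O}$ large. The right side of (1) is below $\frac1{10}$, and its left side is above $\frac1{10}$. ∎
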